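# SHARP BOUNDS ON ROUNDING ATOMIC NODE CLASSIFIERS: A CORRELATION CLUSTERING PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a convex program for transductive node classification whose atoms couple a rank-one clustering matrix with a cluster model. Its existing analysis concerns inputs on which the optimum is a planted partition. We ask what a fractional solution is worth on an arbitrary input. For nonnegative affine losses and $0<\varepsilon\le 0.64$, every feasible point can be rounded to a partition with one model per cluster, multiplying the risk by at most $1+\varepsilon$ and the graph cost by at most $2+2/\varepsilon$. This trade-off is exactly optimal. The integrality gap lies between 3 and 4, and equals 3 once triangle inequalities are added. When non-edges have weight $\tau\le1$, as sparse graphs require, the gap is $\Theta(\tau^{-1/3})$. The same sharp order holds for the classical semidefinite program without node information.

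## 1 INTRODUCTION

Transductive node classification predicts the missing labels in a graph from its edges, its node features and a few known labels. Anonymous (n.d.) recently cast this task as a convex program. Each atom carries a rank-one matrix, which describes a cluster, and a model, which describes the data in that cluster. The aim of that work is to identify conditions under which the optimum has exactly one atom per class.

Outside such conditions, a node spreads its mass over many atoms and is scored against their average model. It is then unclear whether a small objective value means anything, since there might be no actual clustering of comparable quality.

In this paper, we determine the price of giving each cluster a single model. At first sight the price should be unbounded. If two nodes have similarity $1-x$, their mixtures of models can differ by about $\sqrt x$ in total variation. A rounding that preserves the mixtures must separate these nodes with probability about $\sqrt{x}$, while the program pays only $x$.

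Our key observation is that any slack in the risk removes the square root. We let a node adopt the model of a neighbor unless its own weight on that model is smaller by a factor $1+\varepsilon$. Weights are squares of embedding coordinates, so the probability of refusal is quadratic in the distance between embeddings, and hence linear in $x$.

We obtain three sets of results.

- We show that the optimal factor in graph cost is exactly $2+2/\varepsilon$ for $\varepsilon\le0.64$, and that the integrality gap lies in $[3,4]$. No assumption is made on the graph, the number of clusters or the dimension of the models.
- We show that the gap is $\Theta(\tau^{-1/3})$ when non-edges have weight $\tau$, with or without node information.
- We give a combinatorial algorithm whose cost is within a factor 4 of the convex optimum. We also show that, for general model sets, this optimum is NP-hard to approximate within any constant.

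## 2 RELATED WORK

**Convex graph clustering.** Nuclear-norm, max-norm and semidefinite relaxations have mainly been analyzed through the recovery of a planted partition (Jalali & Srebro, 2012; Chen et al., 2014; Guédon & Vershynin, 2016). Mathieu & Schudy (2010) study a version with triangle inequalities. We know of no earlier determination of the worst-case gap of the basic program as a function of the non-edge weight.

**Correlation clustering.** Without node information, our discrete problem is correlation clustering (Bansal et al., 2004), with the resolution parameter of Veldt et al. (2018) when $\tau<1$. We use the Pivot algorithm and the accounting by triples of Ailon et al. (2008). Their argument implies a gap of at most $3/(2-\sqrt2)\approx5.12$ for the graph-only program at $\tau=1$. Cao et al. (2024) sharpen such accounting with a positive semidefinite constraint, an idea that we also use. For the metric linear program, Jafarov et al. (2020) obtain a ratio $O(1+\log(1/\tau))$, so our lower bound separates the two relaxations.

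**Clustering with node information.** Exact recovery with side information has been studied in random models (Esmaeili et al., 2021; Dreveton et al., 2023). Levinkov et al. (2017) treat joint partitioning and labeling by local search, and Klodt et al. (2021) run Pivot before choosing cluster colors. The standard rounding of label distributions is correlated sampling (Kleinberg & Tardos, 2002), which loses a square root against the Hellinger distance (Barak et al., 2008). To our knowledge, the atomic program had no worst-case guarantee.

## 3 NODE CLASSIFICATION VIA COUPLED ATOMS

An *instance* consists of a graph $(V,E)$, a compact convex model set $\Theta\subset\mathbb R^d$, a loss $f_v:\Theta\to\mathbb R$ for each node, and a weight $\mu>0$.

A *feasible point* $U=(L,\{\theta_v\})$ is given by finitely many vectors $e_i\in\mathbb R^V$ and models $\vartheta_i\in\Theta$ such that

$$L=\sum_i e_ie_i^\top,\qquad \theta_v=\sum_i e_{i,v}^2\,\vartheta_i,\qquad L_{vv}=1,\qquad L_{uv}\ge0. \tag{1}$$

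For $0<\tau\le 1$, its *graph cost* and *risk* are

$$D_\tau(U)=\sum_{uv\in E}(1-L_{uv})+\tau\sum_{uv\notin E}L_{uv},\qquad R(U)=\sum_{v}f_v(\theta_v),$$

where $uv$ ranges over unordered pairs of distinct nodes. The atomic program is

$$\mathrm{REL}=\min_U\ D_\tau(U)+\mu R(U). \tag{2}$$

For $\tau=1$, this is program (4) of Anonymous (n.d.), with the atom weights absorbed into the $e_i$. Their graph term $-\langle\bar A,L\rangle$ equals $2D_1$ up to an additive constant. We do not include their additional sum-of-norms penalty. If all losses vanish, (2) is the classical semidefinite program over $L\succeq0$, $L\ge0$, $L_{vv}=1$.

**Sparse graphs.** At $\tau=1$, a cluster of edge density below $1/2$ costs more than its singletons. Sparse communities therefore require small $\tau$.

## 4 ROUNDING

We first define the discrete solutions and the assumption on the losses, and then state the main results.

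### 4.1 Discrete Solution

A *labeled partition* is a partition of $V$ with one model in $\Theta$ for each cluster. It is the feasible point whose vectors $e_i$ are the cluster indicators. The number of clusters is unrestricted, and different clusters may have the same model.

Let OPT be the minimum of the objective in (2) over labeled partitions. The *integrality gap* $\kappa(\tau)$ is the least number such that $\mathrm{OPT}\le\kappa(\tau)\,\mathrm{REL}$ on all instances satisfying the assumption below.

### 4.2 Our Model

**Assumption 4.1 (Affine losses).** Each $f_v$ is affine and nonnegative on $\Theta$.

This covers arbitrary nonnegative losses on a finite dictionary of models, by taking $\Theta$ to be the simplex over the dictionary. Section 6 treats Gaussian features and shows that convexity alone is not enough.

**Definition 4.2 (Rounding factor).** For $\varepsilon>0$, let $\alpha^*(\varepsilon)$ be the infimum of all $\alpha$ with the following property. For every instance satisfying Assumption 4.1 and every feasible point $U$, there is a random labeled partition $\hat U$ with

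$$\mathbb E\,R(\hat U)\le(1+\varepsilon)R(U),\qquad \mathbb E\,D_1(\hat U)\le\alpha\,D_1(U).$$

### 4.3 Main Results

**Theorem 4.3.**

1. ***All feasible points.*** *For every $\varepsilon>0$,*
$$2+\frac2\varepsilon\ \le\ \alpha^*(\varepsilon)\ \le\ \max\left\{2+\frac2\varepsilon,\ \frac{8+2/\varepsilon}{5-2\sqrt2}\right\}.$$
*In particular, $\alpha^*(\varepsilon)=2+2/\varepsilon$ for $\varepsilon\le(6\sqrt2-4)/7=0.6407\ldots$*
2. ***Nonnegative embeddings.*** *Among feasible points with all $e_{i,v}\ge0$, the optimal factor is $2+2/\varepsilon$ for every $\varepsilon\le1$.*
3. ***Triangle inequalities.*** *Among feasible points with $L_{uw}+L_{wv}-L_{uv}\le1$ for all $u,v,w$, the optimal factor is $2+2/\varepsilon$ for every $\varepsilon\le2$.*

**Corollary 4.4.** *We have $3\le\kappa(1)\le4$. If triangle inequalities are added to (1), the gap at $\tau=1$ is exactly 3.*

**Theorem 4.5.** *There are absolute constants $c,C>0$ such that, for all $0<\tau\le1$,*
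$$c\,\tau^{-1/3}\le\kappa(\tau)\le C\,\tau^{-1/3}.$$
*The lower bound holds already when all losses vanish. Moreover, every feasible point $U$ admits a random labeled partition with $\mathbb E R(\hat U)\le86\,R(U)$ and $\mathbb E D_\tau(\hat U)\le C\tau^{-1/3}D_\tau(U)$.*

*Proof.* See Appendix A for Theorem 4.3 and Corollary 4.4, and Appendix B for Theorem 4.5. □

The two theorems isolate different weaknesses of the relaxation. The lower bound in Theorem 4.3 uses a single clique, on which graph clustering alone is exact. The factor $2+2/\varepsilon$ is therefore due entirely to the coupling in (1). The growth in Theorem 4.5 comes from the graph term, and node information changes it by at most a constant factor.

## 5 COMPLEXITY ANALYSIS AND ALGORITHMIC SOLUTIONS

Let $\tau=1$. The rounding in Appendix A uses the fractional solution only to choose models and to decide which nodes accept them. Optimizing these choices directly gives an algorithm that never solves (2). Write $f_v^*=\min_\Theta f_v$.

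**Algorithm 1: Pivot with truncated fitting**

Set $W=V$. While $W\neq\varnothing$:

1. Choose $p\in W$ uniformly, and let $T$ be its set of neighbors in $W$.
2. For $v\in T$, let $d_v$ be the number of neighbors of $v$ in $T\cup\{p\}$.
3. Find $\theta\in\Theta$ minimizing $\mu f_p(\theta)+\sum_{v\in T}\min\{\mu f_v(\theta),\ \mu f_v^*+d_v\}$.
4. Form a cluster with model $\theta$ from $p$ and all $v\in T$ with $\mu f_v(\theta)\le\mu f_v^*+d_v$. Make each other node of $T$ a singleton with its best model.
5. Remove $T\cup\{p\}$ from $W$.

**Proposition 5.1.** *Under Assumption 4.1, the expected cost of Algorithm 1 is at most $\min\{4\,\mathrm{REL},\,3\,\mathrm{OPT}\}$.*

For a dictionary of $M$ models, the algorithm takes $O(|E|+M|V|)$ operations. For general $\Theta$, the bounded gap instead transfers hardness from the discrete problem to the convex one.

**Proposition 5.2.** *It is NP-hard to approximate REL within any constant factor, even for complete graphs, nonnegative linear losses, and a polytope $\Theta$ given by explicit inequalities.*

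Both proofs are in Appendix C. Proposition 5.2 is consistent with the polynomial bound of Anonymous (n.d., Theorem C.3), which counts calls to a linear minimization oracle.

## 6 CASE STUDY

Anonymous (n.d.) use a label loss $-\pi_{\tilde y}$ on the simplex and a feature loss

$$f(x;\Sigma)=\tfrac1m\left(x^\top\Sigma^{-1}x+\operatorname{Tr}\Sigma\right),\qquad x\in\mathbb R^m,\quad\rho_-I\preceq\Sigma\preceq\rho_+I. \tag{3}$$

After adding 1, the label loss satisfies Assumption 4.1. The feature loss is convex but not affine, and this matters.

**Proposition 6.1.** *With the loss (3), the ratio OPT/REL is unbounded as $|V|$ and $\rho_+/\rho_-$ grow, even for $m=1$, $\tau=1$ and complete graphs.*

The proof is in Appendix C. The remedy is to let each atom carry its inverse covariance as well. Take

$$\Theta'=\{(\Sigma,\Omega):\ \rho_-I\preceq\Sigma\preceq\rho_+I,\ \ \Sigma^{-1}\preceq\Omega\preceq\rho_-^{-1}I\}$$

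with the loss $(x^\top\Omega x+\operatorname{Tr}\Sigma)/m$. This set is compact and convex, and the loss is affine and nonnegative. The value OPT is unchanged, because $\Omega=\Sigma^{-1}$ is always a best choice for a cluster. All our rounding guarantees then apply, independently of $m$ and $\rho_\pm$.

**Conclusion.** Under affine losses, fractional solutions of the atomic program can be rounded on every input. We found the exact trade-off between risk and graph cost for $\varepsilon\le0.64$, and the exact order of the gap in $\tau$. We have not determined $\kappa(1)$ within $[3,4]$, or $\alpha^*(\varepsilon)$ for large $\varepsilon$.

## REFERENCES

N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

Anonymous. Bounds on perfect node classification: A convex graph clustering perspective. Manuscript under review, n.d.

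N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.

B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer. Rounding parallel repetitions of unique games. In *FOCS*, 2008.

M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. In *STOC*, 1993.

N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, and L. Vogl. Understanding the cluster LP for correlation clustering. arXiv:2404.17509, 2024.

Y. Chen, A. Jalali, S. Sanghavi, and H. Xu. Clustering partially observed graphs via convex optimization. *Journal of Machine Learning Research*, 15, 2014.

M. Dreveton, F. Fernandes, and D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. In *NeurIPS*, 2023.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12, 1963.

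M. Esmaeili, H. Saad, and A. Nosratinia. Semidefinite programming for community detection with side information. arXiv:2105.02816, 2021.

S. Even and R. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4(4), 1975.

N. Garg, V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2), 1996.

O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165, 2016.

J. Jafarov, S. Kalhan, K. Makarychev, and Y. Makarychev. Correlation clustering with asymmetric classification errors. In *ICML*, 2020.

A. Jalali and N. Srebro. Clustering using max-norm constrained optimization. In *ICML*, 2012.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

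N. Klodt, L. Seifert, A. Zahn, K. Casel, D. Issac, and T. Friedrich. A color-blind 3-approximation for chromatic correlation clustering and improved heuristics. In *KDD*, 2021.

E. Levinkov et al. Joint graph decomposition and node labeling: Problem, algorithms, applications. In *CVPR*, 2017.

C. Mathieu and W. Schudy. Correlation clustering with noisy input. In *SODA*, 2010.

N. Veldt, D. Gleich, and A. Wirth. A correlation clustering framework for community detection. In *WWW*, 2018.

## MATHEMATICAL NOTATION

For a feasible point, let $\psi_v=(e_{i,v})_i$ and $P_v(i)=e_{i,v}^2$. Then $\psi_v$ is a unit vector, $P_v$ is a probability distribution on the atoms, and $L_{uv}=\langle\psi_u,\psi_v\rangle$. We write $x_{uv}=1-L_{uv}=\frac12\|\psi_u-\psi_v\|^2$ and $s_+=\max\{s,0\}$. Assumption 4.1 gives

$$f_v(\theta_v)=\sum_iP_v(i)f_v(\vartheta_i). \tag{4}$$

Since the losses are nonnegative, a rounding that gives each node $v$ the atom $i$ with probability at most $\beta P_v(i)$ has expected risk at most $\beta R(U)$.

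## A PROOF OF THEOREM 4.3 AND COROLLARY 4.4

### A.1 Proof Overview

Put $\beta=1+\varepsilon$ and $\gamma=2\beta/(\beta-1)=2+2/\varepsilon$. We run Pivot and let each pivot offer a random atom to its neighbors. Errors caused by refusals are charged to edges and triangles. All other errors are charged to induced paths on three nodes. Two elementary lemmas are collected in Section A.6.

### A.2 The Rounding

Start with $W=V$, and repeat the following until $W$ is empty.

1. Choose $p\in W$ uniformly, let $T$ be its set of neighbors in $W$, and draw $i\sim P_p$.
2. Each $v\in T$ independently *accepts* with probability $\min\{1,\beta P_v(i)/P_p(i)\}$.
3. The pivot and the accepting nodes form a cluster with model $\vartheta_i$.
4. Each refusing node $v$ becomes a singleton. It draws its atom $j$ with probability proportional to $(\beta P_v(j)-P_p(j))_+$.
5. Remove $T\cup\{p\}$ from $W$.

Given $p$, a node $v\in T$ refuses with probability

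$$g_{pv}=\sum_i\big(P_p(i)-\beta P_v(i)\big)_+ .$$

### A.3 Verifying the Risk Bound

The weights in step 4 sum to $\beta-1+g_{pv}>g_{pv}$. So, given $p$, a node $v\in T$ receives atom $j$ with probability at most

$$\min\{P_p(j),\beta P_v(j)\}+(\beta P_v(j)-P_p(j))_+=\beta P_v(j).$$

The pivot receives $j$ with probability $P_p(j)$. Whether a node is removed in a round depends only on $W$ and $p$. Hence (4) gives $\mathbb ER(\hat U)\le\beta R(U)$.

### A.4 Verifying the Graph Bound

Fix $\alpha\ge\gamma$. A pair in $W$ is *settled* in a round if at least one of its nodes is removed. Its *surplus* is $\alpha$ times its contribution to $D_1(U)$, minus its contribution to $D_1(\hat U)$. Let $s_p$ be the expected total surplus of the pairs settled when the pivot is $p$. Each pair is settled exactly once, so it suffices to prove $\sum_{p\in W}s_p\ge0$ for every $W$.

**Step 1: Grouping the terms.** We group the terms of this sum by the subgraph induced by the pivot and the pair.

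*An edge $uv$, with the pivot at an end.* By Lemma A.1, the two terms sum to

$$2\alpha x_{uv}-g_{uv}-g_{vu}\ge(2\alpha-\gamma)x_{uv}. \tag{5}$$

*A triangle $uvw$.* With pivot $w$, the edge $uv$ is cut with probability at most $g_{wu}+g_{wv}$. Summing over the three pivots and applying Lemma A.1 gives a surplus of at least

$$(\alpha-\gamma)(x_{uv}+x_{vw}+x_{uw}). \tag{6}$$

*An induced path $u$–$w$–$v$.* Put $a=L_{uw}$, $b=L_{wv}$ and $c=L_{uv}$. A pivot at an end cuts the opposite edge. With pivot $w$, let $J\le1$ be the probability that both $u$ and $v$ accept. The three terms sum to

$$\alpha(2-a-b+c)-2-J. \tag{7}$$

In all other terms, the pair is a non-edge whose ends are separated, so its surplus is nonnegative.

**Step 2: Triangle inequalities.** Take $\alpha=\gamma$, which is at least 3 when $\varepsilon\le2$. We have $2-a-b+c\ge1$, so (5), (6) and (7) are all nonnegative.

**Step 3: Nonnegative embeddings.** Take $\alpha=\gamma$. For $\varepsilon\le1$, we have $\alpha\ge4$ and $\beta\le2$. Since $\min\{1,\beta r^2\}\le\sqrt\beta\,r$ for $r\ge0$,

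$$J\le\beta\sum_ie_{i,u}e_{i,v}\le2c.$$

Let $s=a+b$. Then $s^2\le\|\psi_u+\psi_v\|^2=2+2c$. So (7) is at least

$$4(2-s)+2c-2\ge(2-s)^2\ge0.$$

**Step 4: General feasible points.** Take

$$\alpha=\max\left\{\gamma,\frac{6+\gamma}{5-2\sqrt2}\right\},\qquad\lambda=\alpha-\gamma.$$

Since $\gamma>2$, we have $\alpha\le2\gamma$, and so $0\le\lambda\le\alpha/2$. For a pivot $p$ with neighbor set $T$, define

$$\Gamma_p=\Big\|\sum_{v\in T}(\psi_v-L_{pv}\psi_p)\Big\|^2=\sum_{v\in T}(1-L_{pv}^2)+2\sum_{\{u,v\}\subseteq T}(L_{uv}-L_{pu}L_{pv}).$$

As $\Gamma_p\ge0$, it suffices to show that $\sum_p(s_p-\frac\lambda2\Gamma_p)\ge0$. We group the subtracted terms as in Step 1.

- An edge loses $\lambda(1-L_{uv}^2)\le2\lambda x_{uv}$, which is covered by (5).
- A triangle with values $x_1,x_2,x_3$ loses $\lambda(x_1+x_2+x_3-x_1x_2-x_2x_3-x_1x_3)$, which is covered by (6).
- An induced path loses $\lambda(c-ab)$. By (7) and Lemma A.2, it retains at least
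$$(2-\sqrt2)\alpha+\frac\lambda2-3=\frac{(5-2\sqrt2)\alpha-\gamma-6}{2}\ge0.$$

This proves all three upper bounds.

### A.5 The Lower Bound and the Gap

Take the complete graph on $\{1,\dots,n\}$ and $\mu=1$. Let $\Theta$ be the simplex in $\mathbb R^n$, and let $f_v(\theta)=(n-1)\theta^{(v)}$, where $\theta^{(v)}$ is the $v$-th coordinate.

A single cluster has risk $n-1$ for every model, and any other partition cuts at least $n-1$ edges. So every labeled partition satisfies $D_1+R\ge n-1$.

Fix $r\in(0,1)$ and put $Z=n-1+r^2$. For $i=1,\dots,n$, let $\vartheta_i$ be the $i$-th vertex of the simplex. Set $e_{i,i}=r/\sqrt Z$, and $e_{i,v}=1/\sqrt Z$ for $v\ne i$. This point is feasible and has nonnegative embeddings. All off-diagonal entries of $L$ equal $1-(1-r)^2/Z$, so it also satisfies the triangle inequalities. Its costs are

$$D_1(U)=\frac{n(n-1)(1-r)^2}{2Z},\qquad R(U)=\frac{n(n-1)r^2}{Z}.$$

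Any valid factor $\alpha$ must satisfy $\alpha D_1(U)+\beta R(U)\ge n-1$. Letting $n\to\infty$ gives

$$\tfrac\alpha2(1-r)^2+\beta r^2\ge1.$$

At $r=1/\beta$, this is $\alpha\ge\gamma$. Theorem 4.3 follows.

At $r=1/3$, the same instances have $\mathrm{OPT}/\mathrm{REL}\ge3Z/n\to3$, with or without triangle inequalities. For the upper bounds in Corollary 4.4, part 1 with $\varepsilon=3$ gives risk factor 4 and graph factor $26/(15-6\sqrt2)<4$. Part 3 with $\varepsilon=2$ gives both factors equal to 3. □

### A.6 Lemmas

**Lemma A.1.** *For all $u,v$, we have $g_{uv}+g_{vu}\le\gamma x_{uv}$.*

*Proof.* For real $s,t$,

$$\frac{\beta}{\beta-1}(s-t)^2-(s^2-\beta t^2)=\frac{(s-\beta t)^2}{\beta-1}\ge0.$$

At most one of $s^2-\beta t^2$ and $t^2-\beta s^2$ is positive. The sum of their positive parts is therefore at most $\frac\gamma2(s-t)^2$. Set $s=e_{i,u}$ and $t=e_{i,v}$, and sum over $i$. □

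**Lemma A.2.** *Let $0\le\lambda\le\alpha/2$, and let $a=L_{uw}$, $b=L_{wv}$, $c=L_{uv}$. Then*
$$\alpha(2-a-b+c)-\lambda(c-ab)\ge(2-\sqrt2)\alpha+\lambda/2.$$

*Proof.* The Gram matrix of $\psi_u,\psi_v$ has largest eigenvalue $1+c$, so $a^2+b^2\le1+c$. With $s=a+b\in[0,2]$, this gives $2ab\ge s^2-1-c$ and $c\ge(s^2/2-1)_+$. The left side is therefore at least

$$\alpha(2-s)+\tfrac\lambda2(s^2-1)+\left(\alpha-\tfrac{3\lambda}2\right)\left(\tfrac{s^2}2-1\right)_+ .$$

For $s<\sqrt2$, the derivative of this expression is $\lambda s-\alpha\le0$. For $s>\sqrt2$, it is $(\alpha-\lambda/2)s-\alpha\ge0$. So the minimum is at $s=\sqrt2$, where the value is as claimed. □

## B PROOF OF THEOREM 4.5

### B.1 Proof Overview and Setup

We first divide the nodes into small balls, and then assign models within each ball. The first stage is a form of region growing (Garg et al., 1996). It avoids the usual logarithmic loss because non-edges supply a budget that is quadratic in the number of nodes.

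Throughout, $C$ denotes absolute constants that may change from line to line. Put $\ell=\tau^{-1/3}\ge1$ and $d(u,v)=\|\psi_u-\psi_v\|$. Give each pair the *budget*

$$b_{uv}=\begin{cases}\ell\,d(u,v)^2,&uv\in E,\\ \ell^{-2},&uv\notin E\text{ and }d(u,v)\le1,\\0,&\text{otherwise.}\end{cases}$$

Since $\ell^{-2}=\ell\tau$, and $d(u,v)\le1$ means $L_{uv}\ge1/2$,

$$\sum_{uv}b_{uv}\le2\ell D_\tau(U). \tag{8}$$

### B.2 Dividing into Balls

**Claim.** Let $p\in W\subseteq V$, $h(v)=d(p,v)$ and $S_t=\{v\in W:h(v)\le t\}$. Let $B(t)$ be the total budget of the pairs in $W$ that meet $S_t$. Then, for some $t\in(0,1/4)$, at most $CB(t)$ edges join $S_t$ to $W\setminus S_t$.

**Step 1: Choosing an interval.** Let $N=|S_{1/2}|$, and consider a median of $h$ on $S_{1/2}$. If it is at least $1/8$, put $I=(0,1/12)$. Otherwise put $I=(1/6,1/4)$. In both cases, at least $N/2$ nodes of $S_{1/2}$ have $h$-values at distance at least $1/24$ from $I$.

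Pair one of these nodes with a node whose $h$-value lies in $I$. Their distance lies in $[1/24,1]$, so their budget is at least $\ell^{-2}/576$, whether or not they are adjacent.

For $t\in I$, let $F(t)$ count the nodes of $S_t$ with $h$-value in $I$, and put $H(t)=\ell^2B(t)/N^2$. We have shown that $B(t)\ge F(t)N/(1152\,\ell^2)$. Together with $F(t)\le N$, this gives

$$F(t)\le CN\min\{1,H(t)\}. \tag{9}$$

The function $H$ is nondecreasing.

**Step 2: Choosing the radius.** There are three cases.

*Case 1: $H(t)\ge\ell^2$ for some $t\in I$.* At most $N^2\le B(t)$ cut edges have both ends in $S_{1/2}$. Every other cut edge has length at least $1/4$, and hence budget at least $1/16$. So at most $17B(t)$ edges are cut.

*Case 2: The interval $I_*=\{t\in I:H(t)<\ell^{-2}\}$ has length at least $1/24$.* Let $t$ be its midpoint. There are at most $48^2B(t)$ cut edges of length at least $1/48$. Every shorter cut edge has both $h$-values in $I_*$. By (9), at most $CN\ell^{-2}$ nodes have values in $I_*$. The number of shorter cut edges is therefore at most

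$$F(t)\cdot CN\ell^{-2}\le CN^2\ell^{-2}H(t)=CB(t).$$

*Case 3: Neither of the above holds.* Consider the intervals $I_j=\{t\in I:2^j\le H(t)<2^{j+1}\}$ for integers $j$ with $2^{|j|}\le2\ell^2$. They cover $I\setminus I_*$, which has length more than $1/24$. Since $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$, some $I_j$ has length $w\ge2^{-|j|/4}/288$.

Put $B_j=2^jN^2/\ell^2$, so that $B_j\le B(t)<2B_j$ on $I_j$. Apply Lemma B.1 to the interior of $I_j$. Each edge contributing to its quantity $Q$ meets $S_t$ for some $t\in I_j$. This and (9) give

$$Q\le2B_j/\ell,\qquad F^2\le CN^2\min\{1,4^j\}=C\ell^2\,2^{-|j|}B_j.$$

Take $k=2\ell\,2^{-|j|/2}\ge1$. Then both $kQ/w^2$ and $F^2/k^2$ are at most $CB_j$, which proves the claim.

Starting with $W=V$, we repeatedly remove a set given by the claim. Each pair contributes its budget at most once. This divides $V$ into parts, each within distance $1/4$ of a center, and cuts at most $C\sum b_{uv}$ edges.

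### B.3 Assigning Models

Fix a part $S$ with center $p$. Let $W\subseteq S$ be its unassigned nodes, and let $b(W)$ be the budget of the pairs inside $W$. In each round, draw a fresh atom $i\sim P_p$ and set $h(v)=e_{i,v}/e_{i,p}$. Then $h(p)=1$, and

$$\mathbb E\,(h(u)-h(v))^2\le d(u,v)^2\qquad\text{for all }u,v\in S. \tag{10}$$

Let $Q_h$ be the sum of $(h(u)-h(v))^2$ over the edges in $W$, and let $\bar m$ be the number of non-edges in $W$. Let $F_1$ and $F_2$ count the nodes of $W$ with $h$-values in $(1/8,1/4)$ and $(3/8,1/2)$, respectively. A pair with one node in each group is either a non-edge or contributes at least $1/64$ to $Q_h$. Hence

$$\min\{F_1,F_2\}^2\le\bar m+64Q_h.$$

Apply Lemma B.1 with $k=\ell$ to the interval with the smaller count. It gives $t\in(1/8,1/2)$ that cuts at most $C(\ell Q_h+\bar m/\ell^2)$ edges. Make $\{v\in W:h(v)>t\}$, if nonempty, a cluster with model $\vartheta_i$, and remove it. By (10), the round cuts at most $Cb(W)$ edges in expectation.

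Inequality (10) also gives $\mathbb E(h(v)-1)^2\le1/16$. So each node is removed with probability at least $3/4$ in each round. The process therefore ends almost surely, and $\mathbb E\,b(W)$ falls by a factor of at least 4 per round. In total, at most $Cb(S)$ edges are cut in expectation.

Summing over the parts and using (8), the two stages cut at most $C\ell D_\tau(U)$ edges in expectation. A non-edge inside a final cluster has $L_{uv}\ge7/8$, so all such pairs together cost at most $\frac87D_\tau(U)$. This proves the bound on the graph cost.

A node $v$ receives atom $i$ only if $h(v)>1/8$, which requires $P_p(i)\le64P_v(i)$. The node takes part in at most $4/3$ rounds in expectation. It therefore receives $i$ with probability at most $86P_v(i)$, and (4) gives the risk bound.

### B.4 The Lower Bound

Let all losses vanish. Cubic graphs of arbitrarily large girth exist (Erdős & Sachs, 1963). Take one with girth greater than $1+1/\tau$, and call its $n_0$ vertices *hubs*. Replace each edge by a path with $q=\lceil2\ell\rceil$ edges, so that $2\ell\le q\le3\ell$.

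**The relaxed cost.** For each hub $z$, define

$$e_{z,v}=\cos\frac{\pi\operatorname{dist}(z,v)}{2q}\quad\text{if }\operatorname{dist}(z,v)<q,\qquad e_{z,v}=0\quad\text{otherwise},$$

where dist is the graph distance. This is feasible because $\cos^2+\sin^2=1$. Each of the $3n_0q/2$ edges has $1-L_{uv}=1-\cos(\pi/2q)\le\pi^2/(8q^2)$. Also,

$$\sum_{uv}L_{uv}\le\frac12\sum_z\Big(\sum_ve_{z,v}\Big)^2\le\frac92q^2n_0.$$

Hence $\mathrm{REL}\le n_0(2/q+\frac92\tau q^2)\le42\,n_0/\ell$.

**The discrete cost.** Consider a cluster containing $M\ge1$ hubs. If $M\ge1+1/\tau$, the non-edges between these hubs cost $\tau\binom M2\ge M/2$.

Otherwise, $M$ is less than the girth. The uncut paths between these hubs then form a forest, so there are fewer than $M$ of them. At least $M$ of the $3M$ path ends at these hubs therefore belong to cut paths. Each cut path costs at least 1, and we charge $1/2$ to each of its ends.

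In both cases the cluster is charged at least $M/2$. Thus $\mathrm{OPT}\ge n_0/2$ and $\kappa(\tau)\ge\ell/84$. □

### B.5 A Sweep Lemma

The following is a version, for real-valued functions, of the layering argument of Even & Tarjan (1975).

**Lemma B.1.** *Let $h$ be a real function on the nodes of a simple graph, and let $I$ be an open interval of length $w$. Let $F$ be the number of nodes with $h$-value in $I$. The span of an edge $uv$ is the length of the part of $I$ between $h(u)$ and $h(v)$. Let $Q$ be the sum of the squared spans. For every real $k\ge1$, there is $t\in I$ such that at most*
$$32kQ/w^2+F^2/k^2$$
*edges join $\{h\le t\}$ to $\{h>t\}$.*

*Proof.* Rescale so that $I=(0,1)$. Put $\delta=1/(8k)$, and choose $t$ uniformly in $I$. Let $X$ count the cut edges of span at least $\delta$. Let $Y$ count the nodes with $h$-value in $I\cap(t-\delta,t+\delta)$. Then $\mathbb EX\le Q/\delta$ and $\mathbb EY\le2\delta F$.

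Each of the events $X>32kQ$, $Y>F/k$ and $t\notin(\delta,1-\delta)$ has probability at most $1/4$. Choose $t$ outside all three. A cut edge of span less than $\delta$ then has both ends counted by $Y$. So at most $X+Y^2$ edges are cut. □

## C PROOFS FOR SECTIONS 5 AND 6

### C.1 Proof of Proposition 5.1

Algorithm 1 and the rounding of Section A.2 remove the same random sequence of sets. In a given round, define

$$Z=\mu\cdot(\text{total loss of the removed nodes})+\sum_{v\in T\text{ outside the pivot's cluster}}d_v .$$

The cost of the round is at most $Z$, plus the number of non-edges inside $T$, plus the number of edges from $T$ to the remaining nodes. This is exactly the estimate used in (5), (6) and (7) with $J=1$, and Steps 2 and 4 of Section A.4 use no finer one.

Algorithm 1 minimizes $Z$, so its value of $Z$ is at most the expected value under the rounding. Comparing with an optimal feasible point at $\varepsilon=3$ gives the bound $4\,\mathrm{REL}$. An optimal labeled partition satisfies the triangle inequalities, so comparing with it at $\varepsilon=2$ gives the bound $3\,\mathrm{OPT}$. □

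### C.2 Proof of Proposition 5.2

The minimum size of a set cover is NP-hard to approximate within any constant factor (Bellare et al., 1993). Take sets $A_1,\dots,A_n$ with minimum cover size $k$. By duplicating sets, we may assume that every element lies in at least two of them. Use the complete graph on $\{1,\dots,n\}$, with $\mu=n^2$, $f_v(\theta)=\theta^{(v)}$ and

$$\Theta=\Big\{\theta\in[0,1]^n:\ \sum_{v:\,j\in A_v}\theta^{(v)}\ge1\ \text{ for every element }j\Big\}.$$

Put all nodes outside a minimum cover into one cluster, with the indicator of that cover as its model. Make each remaining node $v$ a singleton, with the indicator of $V\setminus\{v\}$ as its model. The risk is zero, so $\mathrm{OPT}\le kn$.

Conversely, consider any labeled partition. If the complement of some cluster is not a cover, that cluster has risk at least 1 and costs at least $n^2\ge kn$. Otherwise, each node is separated from at least $k$ others. So $\mathrm{OPT}\ge kn/2$.

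Corollary 4.4 now gives $kn/8\le\mathrm{REL}\le kn$. A constant-factor approximation of REL would therefore give one of $k$. □

### C.3 Proof of Proposition 6.1

Take the complete graph on $n\ge2$ nodes, with $\Theta=[1/n,\sqrt n]$ and $\mu=\sqrt n$. Node 1 has feature 1, and all other nodes have feature 0. A single cluster costs $\sqrt n\,(1/\Sigma+n\Sigma)\ge2n$, and any other partition cuts at least $n-1$ edges. So $\mathrm{OPT}\ge n-1$.

Choose $\delta\in(0,1/\sqrt n]$ with $(1-\delta)/n+\delta\sqrt n=1$. Use the vector $(\sqrt{1-\delta},1,\dots,1)$ with model $1/n$, and the vector $(\sqrt\delta,0,\dots,0)$ with model $\sqrt n$. Then $\theta_1=1$, and $\theta_v=1/n$ for $v\ne1$. The risk is at most 3, and the graph cost is at most $n\delta\le\sqrt n$. Hence $\mathrm{OPT}/\mathrm{REL}\ge(n-1)/(4\sqrt n)$. □
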